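\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\mathbin{\square}}

\begin{document}

\title{The Cost of Choosing the Pair in the Inverse $p$-Maxian Problem on Trees under $l_1$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inverse $p$-maxian problem on a tree with $n$ vertices, the edge lengths must be changed at least cost so that two of $p$ prescribed vertices become the ends of a longest path. The known reduction treats the $\Theta(p^2)$ pairs separately. We ask how much time the choice of the pair really takes under the weighted $l_1$-norm. A single pair can be handled in $O(n\log n)$ time, and the best pair can be found in $O(pn\log n)$ time. For integer data bounded by $U$, a $(1+\varepsilon)$-approximate solution can be found in $\varepsilon^{-1}n\log^{O(1)}(nU)$ time, whatever the value of $p$. Two reductions indicate that the exact choice is harder. Any polynomial improvement of our exact bound for $p=\Theta(n)$ gives a truly subquadratic algorithm for $(\min,+)$-convolution. An exact $O(n^{3/2-\varepsilon})$ algorithm would beat exhaustive search exponentially on CNF formulas with polynomially many clauses of unbounded width.\\

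keywords: Inverse location problem; $p$-Maxian; Tree; Approximation scheme; Fine-grained reduction.
\end{abstract}

\section{Introduction}\label{intro}

A location problem asks where facilities should be placed in a given network. Its inverse starts from facilities that are already in place, and asks for the cheapest change of the network that makes them optimal.

The best studied cases are medians and centers. Burkard et al.\ \cite{BPZ} gave an $O(n\log n)$ algorithm for the inverse 1-median problem on trees. Cai et al.\ \cite{Cai} proved that the inverse 1-center problem is $NP$-hard on directed networks, while Alizadeh and Burkard \cite{AB} found polynomial algorithms on trees.

For obnoxious facilities, Gassner \cite{Gassner} solved the inverse 1-maxian problem on trees in $O(n\log n)$ time through a minimum cost circulation. Nguyen \cite{Nguyen} took up the case $p\ge2$. Using the criterion of Burkard et al.\ \cite{BFT}, he reduced it to $O(p^2)$ inverse 2-maxian problems. Under $l_1$-norm he wrote each of them as a linear program, solved it on stars, and noted that no efficient combinatorial algorithm was known for general trees. Alizadeh et al.\ later gave polynomial combinatorial algorithms for the models in which lengths are only augmented or only reduced \cite{AAB1}, and studied the problem under several norms \cite{AAB2}. Mohammadi et al.\ \cite{MAA} treated integer modifications. We have not had access to the full texts of these three papers and do not quote their running times. Any method that solves the 2-maxian problems separately takes $\Omega(p^2n)$ time, which is cubic when $p=\Theta(n)$.

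This paper asks whether that enumeration is needed: \textit{is it harder to choose the pair than to solve the problem for a given pair?} To our knowledge the question has not been raised before. Under $l_1$-norm the answer depends on the accuracy. A nearly best pair costs only polylogarithmic factors more than a given pair. A best pair costs at most a factor $p$ more, and our reductions give evidence that some polynomial factor is unavoidable.

Such evidence has to be stated with care, since several standard hypotheses were refuted in 2026. Alman and Vassilevska Williams \cite{AV} solved $(\min,+)$-convolution in truly subquadratic time, by algebraic methods and with a small gain in the exponent. Subexponential algorithms were announced for satisfiability with bounded clause width \cite{ETH1,ETH2}. We therefore state our lower bounds as reductions, and start the second one from formulas with polynomially many clauses of \textit{unbounded} width. For such formulas with $\nu$ variables we know of no algorithm with running time $O(2^{(1-\delta)\nu})$ for a fixed $\delta>0$.

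Section \ref{crit} gives an optimality criterion in terms of vertex potentials. Section \ref{two} combines it with the search tree technique of Booth and Tarjan \cite{BT} to handle one pair in $O(n\log n)$ time. Section \ref{exact} contains the $O(pn\log n)$ algorithm, and Section \ref{approx} the approximation scheme. The two reductions are in Sections \ref{minconv} and \ref{sat}. Running times count arithmetic operations and comparisons.

\section{The inverse $p$-maxian problem on trees}\label{crit}

Let $T=(V,E)$ be a tree with $n$ vertices, positive vertex weights $w_v$ and non-negative edge lengths. We write $P(u,v)$ for the path from $u$ to $v$, $d(u,v)$ for its length, and $x^+=\max\{x,0\}$. A set $X$ of $p$ points is a \textit{$p$-maxian} if it maximizes $\sum_v w_v\max_{x\in X}d(v,x)$. We include a proof of the known criterion, because its necessity part uses the positivity of the weights.

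\begin{theo}($p$-Maxian criterion, see \cite{BFT,Nguyen})\\
A set $S$ of $p\geq2$ vertices is a $p$-maxian if and only if it contains both ends of a longest path.
\end{theo}
\begin{proof}
It is classical that, for any longest path and any vertex $v$, one end of the path is a farthest point from $v$. So the condition is sufficient, and every $p$-maxian contains a farthest point from every vertex. Let $S$ be a $p$-maxian and $v$ an end of a longest path. Take $a\in S$ farthest from $v$, and $b\in S$ farthest from $a$. Then $P(a,b)$ is a longest path.
\end{proof}

In the inverse problem we are given $S$ and, for each edge $e$, a length $\ell_e$, finite bounds $0\le\underline\ell_e\le\ell_e\le\overline\ell_e$, and unit costs $c_e^+,c_e^-\ge0$. We seek new lengths $\lambda$ with the following properties.
\begin{enumerate}
\item Under $\lambda$, the set $S$ contains both ends of a longest path.
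\item The cost $\sum_e\big(c_e^+(\lambda_e-\ell_e)^++c_e^-(\ell_e-\lambda_e)^+\big)$ is minimum.
\item The bounds $\underline\ell_e\le\lambda_e\le\overline\ell_e$ hold.
\end{enumerate}
The model of \cite{Nguyen} is the case $c^+=c^-$. From now on $d$ refers to the new lengths. Let $C(a,b)$ be the least cost of making $P(a,b)$ a longest path, or $+\infty$ if this is impossible. The optimal value $\OPT$ is the minimum of $C(a,b)$ over distinct $a,b\in S$.

Call an edge \textit{rigid} if its two bounds coincide. By adding $O(n)$ rigid edges of length zero, we may assume in Sections \ref{crit}--\ref{approx} that all degrees are 1 or 3, that $S$ consists of leaves, and that some leaf $\rho$ is not in $S$.

A \textit{branch with root $r$} is the subtree formed by $r$ and one component of $T-r$. Its edges are directed away from $r$. For a leaf $a$, the only branch with root $a$ is the whole tree, and we denote it by $T_a$. A \textit{potential} is a map $\pi$ from the vertices to $[0,D]$, where $D=\sum_e\overline\ell_e$. For an edge $e$ directed from $v$ to $u$, put $\Delta_e\pi=\pi(v)-\pi(u)$.

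\begin{theo}\label{pot}(Potential criterion)\\
Let $a\ne b$ be leaves. The path $P(a,b)$ is a longest path under $\lambda$ if and only if $T_a$ has a potential with $\pi(a)=\pi(b)=0$ such that
\[
\lambda_e\ge|\Delta_e\pi|\quad\text{for } e\in P(a,b),\qquad
\lambda_e\le\Delta_e\pi\quad\text{for } e\notin P(a,b).
\]
\end{theo}
\begin{proof}
Let $u'$ denote the vertex at which $P(u,a)$ first meets $P(a,b)$. If $P(a,b)$ is a longest path, then $\pi(u)=\min\{d(a,u'),d(b,u')\}-d(u,u')$ is non-negative and has the required properties.

Conversely, such a potential gives $d(u,u')\le\pi(u')\le\min\{d(a,u'),d(b,u')\}$ for all $u$. If $a,u',v',b$ lie on the path in this order, then
\[
d(u,v)\le d(u,u')+d(u',v')+d(v',v)\le d(a,b).\qedhere
\]
\end{proof}

The criterion does not refer to the position of the midpoint of the path, and so it leads to convex functions. Define
\[
\psi_e(x)=\begin{cases}c_e^-(\ell_e-x)^+&\text{if }x\ge\underline\ell_e,\\+\infty&\text{otherwise,}\end{cases}
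\qquad
\omega_e(x)=\begin{cases}c_e^+(x-\ell_e)^+&\text{if }x\le\overline\ell_e,\\+\infty&\text{otherwise,}\end{cases}
\]
and put $\varphi_e(x)=\omega_e(|x|)$ and $\chi_e=\psi_e+\omega_e$. These functions are convex. The values $\psi_e(x)$, $\varphi_e(x)$ and $\chi_e(x)$ are the least costs of achieving $\lambda_e\le x$, $\lambda_e\ge|x|$ and $\lambda_e=x$, respectively.

For a branch $B$ with root $r$ and a leaf $b\ne r$ of $B$, let
\begin{align*}
f_B(t)&=\min\Big\{\sum_{e\in B}\psi_e(\Delta_e\pi):\ \pi(r)=t\Big\},\\
g_{B,b}(t)&=\min\Big\{\sum_{e\in P(r,b)}\varphi_e(\Delta_e\pi)+\sum_{e\in B\setminus P(r,b)}\psi_e(\Delta_e\pi):\ \pi(r)=t,\ \pi(b)=0\Big\},
\end{align*}
where $\pi$ ranges over the potentials on $B$. Define $\hat g_{B,b}$ like $g_{B,b}$, with $\chi_e$ in place of $\varphi_e$. Since $\varphi_e$ is even, Theorem \ref{pot} has the following consequence.

\begin{cor}\label{split}(Cost of a pair)\\
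We have $C(a,b)=g_{T_a,b}(0)$. If $r$ is an inner vertex of $P(a,b)$, and $A\ni a$, $B\ni b$ and $B'$ are the three branches with root $r$, then
\[
C(a,b)=\min_t\big(g_{A,a}(t)+g_{B,b}(t)+f_{B'}(t)\big).
\]
\end{cor}

\section{The problem for one pair}\label{two}

The functions $f$, $g$ and $\hat g$ satisfy the same recursion. Write $(q\conv\eta)(t)=\min_x\big(q(x)+\eta(t-x)\big)$, and let $e=(r,u)$ be the first edge of $B$. The function of $B$ is the restriction of $q\conv\eta_e$ to $[0,D]$. Here $\eta_e$ is the appropriate one of $\psi_e,\varphi_e,\chi_e$, restricted to $[-D,D]$, and $q$ is as follows.
\begin{itemize}
\item If $u$ is not a leaf, $q$ is the sum of the functions of the two branches with root $u$ that avoid $r$.
\item If $u$ is a leaf, $q$ is zero on $[0,D]$, or on $\{0\}$ when $u=b$, and infinite elsewhere.
\end{itemize}

We evaluate the recursion with balanced search trees, as Booth and Tarjan \cite{BT} do for flows in series-parallel networks. A function is stored as an interval, its domain, together with a formula
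\begin{equation}\label{rep}
\alpha+\beta t+\sum_x s_x(t-x)^+,\qquad s_x>0.
\end{equation}
The breakpoints $x$, with their weights $s_x$, are kept in a balanced search tree. Each node holds the sums of $s_x$ and of $s_xx$ over its subtree, and a pending translation of the subtree. Thus $O(\log n)$ time suffices to evaluate the function, to restrict its domain, or to find a point at which a given number is a subgradient. We always take this point to be a breakpoint or an end of the domain.

\textit{Convolution.} The function $\eta_e$ has at most three linear pieces. Up to a translation and an additive constant, convolving with it amounts to at most three convolutions with functions of the form $y\mapsto sy$ on $[0,\delta]$. For one of these, find a point $x$ at which $s$ is a subgradient of $q$. The result is
\begin{equation}\label{seg}
t\mapsto\begin{cases}q(t)&\text{if }t\le x,\\ q(x)+s(t-x)&\text{if }x\le t\le x+\delta,\\ q(t-\delta)+s\delta&\text{if }t\ge x+\delta.\end{cases}
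\end{equation}
It is obtained by one split, one translation, at most two insertions and one join, in $O(\log n)$ time. In particular, a branch with $k$ edges has at most $6k$ breakpoints.

\textit{Sum.} Two balanced search trees of sizes $m_1\le m_2$ can be united in time $O(m_1\log(1+m_2/m_1))=O\big(\log\binom{m_1+m_2}{m_1}\big)$, see \cite{BFS}. That algorithm only takes nodes apart and rebuilds them, so our additional fields cost constant time per step. Let $k_1,k_2$ be the numbers of edges of the two branches added at a vertex. The product of the numbers $\binom{6k_1+6k_2}{6k_1}$ over all vertices telescopes to at most $(6n)!$. Hence all sums together take $O(n\log n)$ time.

So any one of $f_B,g_{B,b},\hat g_{B,b}$ can be computed in $O(n\log n)$ time. To recover an optimal potential, we record $x$ and $\delta$ for each convolution and walk back from the root. In the three cases of \eqref{seg}, the optimal argument of $q$ is $t$, $x$ and $t-\delta$. From an optimal potential for $g_{T_a,b}(0)$ we get optimal lengths, namely $\lambda_e=\max\{\ell_e,|\Delta_e\pi|\}$ on $P(a,b)$ and $\lambda_e=\min\{\ell_e,\Delta_e\pi\}$ elsewhere.

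If the lengths and bounds are integers, so are all breakpoints and ends of domains. The recovered potential is then integral whenever its value at the root is. We have proved the following.

\begin{theo}\label{pair}
The inverse $2$-maxian problem on a tree under $l_1$-norm can be solved in $O(n\log n)$ time. If the lengths and bounds are integers, the solution found is integral.
\end{theo}

\section{The problem for arbitrary $p$}\label{exact}

By Corollary \ref{split}, the cost of a pair is the minimum of a sum of three functions, none of which depends on both $a$ and $b$. This minimum can be found without forming the sum.

\begin{prop}\label{three}
The minimum of the sum of three functions stored as in Section \ref{two} can be found in $O(\log n)$ time.
\end{prop}
\begin{proof}
It suffices to minimize the sum of the three formulas \eqref{rep} over the real line, and to project the minimizer onto the common domain. Let $\beta$ be the sum of the linear coefficients. If $\beta\geq0$, or if $\beta$ plus the total weight is negative, then the sum is monotone and we are done. Otherwise, order all breakpoints by position, breaking ties by tree. The first breakpoint $x^*$ at which $\beta$ plus the accumulated weight becomes non-negative is a minimizer.

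In each search tree we keep a subtree of undecided breakpoints. Those to its left are known to precede $x^*$, and those to its right are known to follow $x^*$. Suppose that at least two of these subtrees are nonempty, and let $x'$ and $x''$ be the first and the last of their roots. Let $\sigma$ be $\beta$ plus the weights of the breakpoints known to precede $x^*$, of the left subtrees of these roots, and of $x'$.

If $\sigma<0$, then $x'$ precedes $x^*$, since otherwise all breakpoints up to and including $x^*$ have been counted. If $\sigma\ge0$, then $x''$ follows $x^*$, since otherwise only breakpoints before $x^*$ have been counted. In either case we descend one level in one tree. When only one subtree is nonempty, an ordinary descent finds $x^*$.
\end{proof}

Root $T$ at $\rho$. For each $a\in S$, run the computation of $g_{T_\rho,a}$ from Section \ref{two}. The $p$ runs use separate search trees, and they visit the vertices simultaneously, in the same bottom-up order.

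There are $p-1$ vertices $r$ at which both lower branches $A$ and $B$ meet $S$. At such a vertex we pause before the sums are formed, and compute $f_{B'}$ from scratch for the third branch $B'$. At this moment the run of each $a\in S\cap A$ holds $g_{A,a}$, and the run of each $b\in S\cap B$ holds $g_{B,b}$. Corollary \ref{split} and Proposition \ref{three} give each value $C(a,b)$ in $O(\log n)$ time.

Every pair is treated once, at its lowest common ancestor. The total time is $O(pn\log n+p^2\log n)$, and $p\le n$. Finally we apply Theorem \ref{pair} to a cheapest pair.

\begin{theo}\label{general}
The inverse $p$-maxian problem on a tree under $l_1$-norm can be solved in $O(pn\log n)$ time. The costs of all pairs in $S$ are obtained within the same time.
\end{theo}

\section{Approximation in near-linear time}\label{approx}

We now remove the factor $p$ at the price of an arbitrarily small error. The idea is that a few leaves of a branch can stand in for all the others.

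For $t\in[0,D]$, the number $f_B(t)$ is the least cost of bringing all vertices of $B$ within distance $t$ of the root $r$. The number $\hat g_{B,b}(t)$ is the least cost of doing so with $d(r,b)=t$. To pass from lengths to potentials, take $\pi(u)=t-d(r,u)$. In the other direction take $\lambda_e=\min\{\ell_e,\Delta_e\pi\}$, except that for $\hat g$ we take $\lambda_e=\Delta_e\pi$ on $P(r,b)$.

In particular, the domain of $f_B$ is an interval with right end $D$. On it we define the \textit{surcharge} of $b$ by
\[
h_{B,b}(t)=\hat g_{B,b}(t)-f_B(t)\in[0,+\infty].
\]
The next proof is a lattice argument of the kind introduced by Topkis \cite{Topkis}.

\begin{prop}\label{mono}(Monotone surcharge)\\
The function $h_{B,b}$ is nondecreasing.
\end{prop}
\begin{proof}
Let $t\le t'$, with $f_B(t)$ and $\hat g_{B,b}(t')$ finite, and let $\sigma$ and $\pi$ be potentials attaining these two values. By the correspondence above, we may assume that $\Delta_e\sigma\le\ell_e$ for all $e$. The potential $\pi_1=\min\{\pi,\sigma\}$ is admissible for $\hat g_{B,b}(t)$, and $\pi_2=\max\{\pi,\sigma\}$ is admissible for $f_B(t')$.

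On each edge, $\Delta_e\pi_1$ and $\Delta_e\pi_2$ lie between $\Delta_e\pi$ and $\Delta_e\sigma$, and the two pairs have the same sum. By convexity,
\[
\psi_e(\Delta_e\pi_1)+\psi_e(\Delta_e\pi_2)\le\psi_e(\Delta_e\pi)+\psi_e(\Delta_e\sigma).
\]
Moreover $\Delta_e\pi_1\le\max\{\Delta_e\pi,\ell_e\}$, so $\omega_e(\Delta_e\pi_1)\le\omega_e(\Delta_e\pi)$. Sum the first inequality over $B$ and the second over $P(r,b)$. This gives $\hat g_{B,b}(t)+f_B(t')\le\hat g_{B,b}(t')+f_B(t)$.
\end{proof}

We also need to evaluate all leaves at one value of $t$. Call a connected set $K\subseteq V$ a \textit{piece} if $O(\log n)$ edges leave it.

\begin{prop}\label{sweep}(All leaves at once)\\
After $n\log^{O(1)}n$ preprocessing time, the following can be done in $|K|\log^{O(1)}n$ time. Given a piece $K$, a branch $B$ with root $r\in K$, and $t\in[0,D]$, compute $f_B(t)$, and compute $g_{B,b}(t)$ and $\hat g_{B,b}(t)$ for all leaves $b\ne r$ of $B$ that lie in $K$.
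\end{prop}
\begin{proof}
We let the breakpoints in \eqref{rep} be spread over a list of $k$ search trees, and call this representation a \textit{bundle}. Updates copy the nodes they change, so earlier versions remain available. Two bundles can be added by concatenating their lists and intersecting their domains. Values and slopes are found by querying every tree. The point $x$ in \eqref{seg} is found by a binary search in each tree, with one slope evaluation per step. The convolution then splits, translates and joins every tree. All these operations take time polynomial in $k$ and $\log n$.

A \textit{sweep} of $B$ inside $K$ starts from a function $q_r$. For each edge $e=(v,u)$ of $B$ with $u\in K$, from the top down, it computes
\begin{equation}\label{down}
q_u=(q_v+f_{B'})\conv\eta_e\quad\text{restricted to }[0,D].
\end{equation}
Here $B'$ is the branch with root $v$ that contains the sibling $u'$ of $u$. The term $f_{B'}$ is omitted when $v=r$.

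Let $s(u)$ be the number of vertices of $K$ in the subtree of $u$. If the subtree of $u'$ lies in $K$ and $s(u')\le s(u)$, we form the sum in \eqref{down} by inserting the $O(s(u'))$ breakpoints of $f_{B'}$ into the first tree of $q_v$. In this case $s(v)\ge2s(u')$. So each vertex lies in $O(\log n)$ such subtrees, and there are $O(|K|\log n)$ insertions in all.

Otherwise we concatenate. In this case either $B'$ contains an edge leaving $K$, or $s(v)\ge2s(u)$. The branches $B'$ met along a path from $r$ are edge-disjoint, so each of the two events occurs $O(\log n)$ times on the path. Hence every $q_u$ results from $O(\log n)$ concatenations.

The preprocessing stores $f_B$ for every branch $B$. First we compute $f_{T_\rho}$ as in Section \ref{two} and keep the intermediate results. This gives one search tree for each branch directed away from $\rho$. Then we sweep $T_\rho$ inside $V$, with $\eta_e=\psi_e$ and with $q_\rho=0$ on $[0,D]$. By the recursion of Section \ref{two}, $q_u$ is the function $f$ of the branch with root $u$ that contains $\rho$. All stored bundles have $O(\log n)$ trees.

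For a query, sweep $B$ inside $K$ with $\eta_e=\varphi_e$, where $q_r$ is zero at $t$ and infinite elsewhere. By induction, $q_u(y)$ is the least cost of the edges of $B$ outside the subtree of $u$, subject to $\pi(r)=t$ and $\pi(u)=y$, when the edges of $P(r,u)$ are charged by $\varphi$ and the others by $\psi$. Thus $q_b(0)=g_{B,b}(t)$. A second sweep with $\eta_e(x)=\chi_e(-x)$ gives $\hat g_{B,b}(t)$. All bundles have $O(\log^2n)$ trees, and the time bound follows.
\end{proof}

Now let all data be integers bounded by $U$, and let $0<\varepsilon\le1$. We use the centroid decomposition of $T$. Starting with $K=V$, choose $r\in K$ such that every component of $K-r$ has at most $|K|/2$ vertices, and recurse on these components. The sets $K$ that occur have total size $O(n\log n)$. They are pieces, since at most one edge leads from $K$ to each of the $O(\log n)$ centroids above it. For each pair $(K,r)$ we perform two phases.\\

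\textbf{Phase 1:} \textit{Select candidates for one end of the path.}\\

If $r\in S$, make $r$ a candidate. Next, consider each branch $B$ with root $r$ for which the set $S_B=(S\cap K\cap B)\setminus\{r\}$ is nonempty. For integers $t$ in the domain of $f_B$, put
\[
h(t)=\min_{b\in S_B}h_{B,b}(t).
\]
This function is nondecreasing by Proposition \ref{mono}, and Proposition \ref{sweep} evaluates it. By the integrality shown in Section \ref{two}, all finite surcharges at integer points are integers between $0$ and $nU^2$.

Let $\tau$ run through $0,1,1+\varepsilon,(1+\varepsilon)^2,\ldots$, up to the first value above $nU^2$. For each $\tau$, find by binary search the largest integer $t_\tau$ with $h(t_\tau)\le\tau$, if there is one. Make a leaf attaining $h(t_\tau)$ a candidate.\\

\textbf{Phase 2:} \textit{Find the best partner of every candidate.}\\

For each candidate $b'$, apply Proposition \ref{sweep} to $K$, the branch $T_{b'}$ and $t=0$. By Corollary \ref{split}, this gives $C(a,b')$ for all other $a\in S\cap K$.\\

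At the end we apply Theorem \ref{pair} to the cheapest pair seen. Proposition \ref{sweep} is used $O(\varepsilon^{-1}\log^2(nU))$ times for each piece, so the total time is $\varepsilon^{-1}n\log^{O(1)}(nU)$.

It remains to bound the error. If $\OPT=+\infty$, all values seen are infinite. Otherwise take an integral optimal solution $\lambda$, with longest path $P(a,b)$ and $a,b\in S$. For some pair $(K,r)$ we have $a,b\in K$ and $r\in P(a,b)$. If $r\in\{a,b\}$, Phase 2 sees the optimal pair.

Otherwise assume that $t=d(r,b)\le d(r,a)$, and let $B$ be the branch with root $r$ that contains $b$. No vertex of $B$ is farther from $r$ than $b$ is. Hence $\lambda$ spends at least $\hat g_{B,b}(t)$ on $B$, and $h_{B,b}(t)\le\OPT$. Choose $\tau$ with $h_{B,b}(t)\le\tau\le(1+\varepsilon)h_{B,b}(t)$. Then $t_\tau\ge t$, and the candidate $b'$ selected for $\tau$ satisfies
\[
h_{B,b'}(t)\le h_{B,b'}(t_\tau)\le(1+\varepsilon)h_{B,b}(t).
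\]

Replace the lengths in $B$ by lengths attaining $\hat g_{B,b'}(t)$. The largest distance from $r$ within $B$ is still $t$. So a path inside $B$ has length at most $2t\le t+d(r,a)$, and no other path is longer than the old diameter $t+d(r,a)$ either. Thus $P(a,b')$ is a longest path, and
\[
C(a,b')\le\OPT+h_{B,b'}(t)-h_{B,b}(t)\le(1+\varepsilon)\OPT.
\]
The pair $\{a,b'\}$ is seen in Phase 2.

\begin{theo}\label{scheme}
For every $p\ge2$ and $0<\varepsilon\le1$, the inverse $p$-maxian problem on a tree under $l_1$-norm, with integer data bounded by $U$, can be approximated within a factor $1+\varepsilon$ in $\varepsilon^{-1}n\log^{O(1)}(nU)$ time. The new lengths respect all bounds and make $S$ an exact $p$-maxian.
\end{theo}

\section{Reduction from $(\min,+)$-convolution}\label{minconv}

In the two reductions, an edge of \textit{type} $[x\to y;c]$ has length $x$, may be given any length between $x$ and $y$, and has $c^+=c^-=c$. All costs are positive integers. The notation of each reduction is local to its section.

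Given integers $\alpha_1,\ldots,\alpha_N$, $\beta_1,\ldots,\beta_N$ and $\gamma_0,\ldots,\gamma_{2N}$ in $[0,M]$, where $M\geq1$, we want to compute
\[
\mu=\min_{i,k}(\alpha_i+\beta_k+\gamma_{i+k}).
\]
Up to signs and additive constants, this task contains the problem \textsc{MaxConv UpperBound} of Cygan et al.\ \cite{CMWW}. They prove that a truly subquadratic algorithm for that problem gives one for $(\min,+)$-convolution.

We hide $\gamma$ in a convex function. Put $F(s)=Ms^2-6MNs+\gamma_s$ for $s=0,\ldots,2N$, and interpolate linearly. The numbers $\kappa_s=F(s-1)-F(s)$ are nonincreasing in $s$ and at least $2MN$. Further, put
\begin{gather*}
c_i=2M(N+1-i)-1,\qquad \theta=4MN-2M,\qquad \Phi=12MN^2,\\
\alpha_i'=\alpha_i+Mi^2+\theta i,\qquad \beta_k'=\beta_k-Mk^2+\theta k\ge0,
\end{gather*}
and $R=\Phi+\max_i\alpha_i'+\max_k\beta_k'$. The tree consists of the following parts.
\begin{itemize}
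\item A path $v_0,\ldots,v_N$ with edges of type $[0\to1;1]$.
\item A path from $v_N$ to a leaf $z$. It has one rigid edge of length $2R$, and edges of types $[1\to0;\kappa_s]$ for $s=1,\ldots,2N$.
\item For each $i$, a path from $v_i$ to a leaf $a_i$. It has two edges, of types $[2R-\Phi-\alpha_i'\to2R;1]$ and $[0\to2N;c_i]$.
\item A rigid edge $v_0o$ of length $R$ and, for each $k$, a leaf $b_k$ joined to $o$ by an edge of type $[R-\beta_k'\to R+k;1]$.
\end{itemize}
The set $S$ consists of all $a_i$ and $b_k$. There are three kinds of pairs.

\begin{enumerate}
\item A pair $\{b_k,b_{k'}\}$ is infeasible, because $d(b_k,b_{k'})\le2R+2N<3R\le d(b_k,z)$.

\item A pair $\{a_j,a_i\}$ with $j<i$ costs at least $2\Phi$. Indeed, both leaves must be at distance at least $d(z,v_i)\geq2R$ from $v_i$. Their paths to $v_i$ are edge-disjoint, and each has initial length at most $2R-\Phi$.

\item For a pair $\{a_i,b_k\}$, write $d(z,v_N)=2R+s$ with $s\ge0$. Both leaves must be at distance at least $2R+s$ from $v_i$. For $b_k$ this forces $s\le i+k$. The cost is at least
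\[
(\Phi+\alpha_i'+c_is)+(\beta_k'+s)+F(s)-F(2N).
\]
As $c_i+1\le2MN$, this expression is nonincreasing in $s$. At $s=i+k$ we have $(c_i+1)s+F(s)=M(k^2-i^2)-\theta(i+k)+\gamma_{i+k}$, so the expression equals
\begin{equation}\label{val}
\Phi-F(2N)+\alpha_i+\beta_k+\gamma_{i+k}.
\end{equation}
This bound is attained. Change the three paths $P(a_i,v_i)$, $P(b_k,v_i)$ and $P(z,v_N)$ to length $2R+i+k$ in the cheapest way. Then every vertex lies within this distance of $v_i$, so $P(a_i,b_k)$ is a longest path.
\end{enumerate}

The value \eqref{val} is at most $\Phi+8MN^2+3M<2\Phi$. Hence $\OPT=\Phi-F(2N)+\mu$.

\begin{theo}
Computing $\mu$ reduces in linear time to one inverse $p$-maxian problem on a tree under $l_1$-norm, with $p=2N$, $n=O(N)$ and integer data bounded by $O(MN^2)$. Thus an $O(n^{2-\varepsilon})$ algorithm for $p=\Theta(n)$ gives a truly subquadratic algorithm for $(\min,+)$-convolution.
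\end{theo}

\section{Reduction from satisfiability}\label{sat}

Consider a CNF formula with $\nu$ variables and $M\le\nu^{c}$ clauses, where $c$ is a constant and $\nu$ is large. We may assume that no clause contains a variable twice.\\

\textbf{Phase 1:} \textit{Shorten the clauses.}\\

We use the branching of Schuler \cite{Schuler}. Let $\kappa=2\lceil\log_2(M+1)\rceil$. While some clause has more than $\kappa$ literals, branch in two ways: either replace the clause by its first $\kappa$ literals, or set these literals to false. The given formula is satisfiable if and only if one of the final formulas is.

A sequence of branchings has at most $M$ steps of the first kind. So at most $(M+1)^s\le2^{s\kappa/2}$ final formulas are reached with $s$ steps of the second kind, and each of them has at most $\nu-s\kappa$ variables. Fix a final formula, with $\nu'$ variables and $m\ge1$ clauses.\\

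\textbf{Phase 2:} \textit{Write each clause as a table.}\\

We encode assignments by residues, an idea that goes back to Stockmeyer and Meyer \cite{SM}. Divide the variables into sets $X,Y,Z$ of size at most $\lceil\nu'/3\rceil$. Number the assignments of $X$ by $j=1,\ldots,J$. Cut $Y$ and $Z$ into as few blocks of at most $\beta=\lceil\sqrt\nu\,\rceil$ variables as possible, and give each block its own prime between $2^\beta$ and $2^{\beta+1}$. Let $I$ and $K$ be the products of the primes of $Y$ and of $Z$. Then $I,J,K\le2^{\nu'/3+O(\sqrt\nu)}$.

An integer $i\in\{1,\ldots,I\}$ encodes the assignment of $Y$ that gives the block with prime $q$ the lowest bits of $i\bmod q$. In the same way, $k\in\{1,\ldots,K\}$ encodes an assignment of $Z$. Every assignment occurs, by the Chinese remainder theorem.

Let $A_r$ and $B_r$ be the products of the primes of those blocks of $Y$ and of $Z$ that meet clause $r$. They are coprime, and both are at most $2^{\kappa(\beta+1)}=2^{o(\nu)}$. The positive integer
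\[
u_r(i,k)=B_ri+A_rk\le N_r:=B_rI+A_rK
\]
determines $i\bmod A_r$ and $k\bmod B_r$. So we can compute tables $\xi_{j,r}:\{0,\ldots,N_r\}\to\{0,1\}$ with $\xi_{j,r}(0)=0$ such that $\xi_{j,r}(u_r(i,k))=1$ exactly when $(j,i,k)$ falsifies clause $r$.\\

\textbf{Phase 3:} \textit{Build the tree.}\\

Put $\delta_r=I/A_r$ and $\theta_r=\delta_rB_r$, and order the clauses so that $\theta_1\ge\cdots\ge\theta_m$. Put $\gamma_r=2(\theta_r-\theta_{r+1})$ for $r<m$, and $\gamma_m=0$. With an integer $L$ to be fixed below, let
\begin{gather*}
W=1+\sum_r\delta_rN_r,\qquad H=IW,\qquad R=L+H,\\
x_i=L-iW,\qquad G(t)=\sum_{h=0}^{I-1}(L-hW-t)^+.
\end{gather*}
The function $G$ is convex and has slope $-i$ on $[x_i,x_i+W]$. For each pair $(i,k)$ define
\begin{gather*}
\Delta_r^*=\delta_ru_r(i,k)=\theta_ri+Ik,\qquad t_r^*=x_i+\Delta_1^*+\cdots+\Delta_r^*,\\
y_{ik}=t_m^*+H,\qquad E_{ik}=\sum_{r=1}^m\big((\Delta_r^*)^2+\gamma_rG(t_r^*)\big).
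\end{gather*}
Here $t_0^*=x_i$. We have $x_i\le t_r^*<x_i+W$ and $L\le y_{ik}<R$. The numbers $E_{ik}$ and $R-y_{ik}$ do not depend on $L$. We may therefore put
\begin{gather*}
\Gamma=1+\max_{i,k}E_{ik},\qquad \Lambda=I\Gamma+2W,\qquad
\ell_{ik}=\Lambda(R-y_{ik})+E_{ik}+(I-i)\Gamma,\\
L=H+I\Gamma+\max_{i,k}\ell_{ik},\qquad C_0=2R-I\Gamma.
\end{gather*}
Then $I\Gamma\le x_i$ and $0\le\ell_{ik}\le L$. The tree consists of the following parts.
\begin{itemize}
\item A vertex $o$, joined to vertices $o_A$ and $o_B$ by rigid edges of length $R$, and to a leaf $z$ by an edge of type $[2R\to R;\Lambda+2]$.
\item For each $(i,k)$, a leaf $b_{ik}$ joined to $o_B$ by an edge of type $[\ell_{ik}\to y_{ik};1]$.
\item For each $j$, an \textit{arm}, which is a path through vertices $v_{j,0},\ldots,v_{j,m},o_A$. Its last edge $v_{j,m}o_A$ has type $[0\to H;1]$. Its $r$-th \textit{section}, between $v_{j,r-1}$ and $v_{j,r}$, has $N_r$ edges, of types
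\[
\big[\,0\to\delta_r;\ (2u+1)\delta_r+1+\xi_{j,r}(u+1)-\xi_{j,r}(u)\,\big],\qquad u=0,\ldots,N_r-1.
\]
\item For each $(j,i)$, a leaf $a_{ji}$ joined to $v_{j,0}$ by an edge of type $[i\Gamma\to x_i;1]$.
\item For each $(j,r)$ with $\gamma_r>0$, pendant edges at $v_{j,r}$ of types $[L-hW\to0;\gamma_r]$, for $h=0,\ldots,I-1$.
\end{itemize}
The set $S$ consists of all $a_{ji}$ and $b_{ik}$. The number of vertices is
\[
n=O\Big(J\big(mI+\sum_rN_r\big)+IK\Big)\le2^{2\nu'/3+o(\nu)},
\]
and the tree can be built within the same time bound. All data are integers bounded by a fixed polynomial in $m,I,K$, and hence in $n$.

\begin{prop}\label{gap}
If the formula is satisfiable, then $\OPT=C_0$. Otherwise $\OPT\ge C_0+1$.
\end{prop}
\begin{proof}
Under any admissible lengths, every $a_{ji}$ is at distance less than $R$ from $o_A$, and every $b_{ik}$ is at distance less than $R$ from $o_B$. All of them are at distance at least $2R$ from $z$. So in a feasible solution the longest path with ends in $S$ joins some $a=a_{ji'}$ to some $b=b_{ik}$. Below, $u_r$, $\Delta_r^*$, $t_r^*$ and $y=y_{ik}$ refer to this pair $(i,k)$. Put
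\[
\Xi=\sum_r\delta_r\,\xi_{j,r}(u_r).
\]
This is a non-negative integer, and it is zero exactly when $(j,i,k)$ satisfies the formula.

Write $t_r=d(a,v_{j,r})$ and $d(o,z)=R+t$. As $z$ is no farther from $o$ than $a$ and $b$ are,
\begin{equation}\label{reach}
t\le d(a,o_A)\le t_m+H,\qquad t\le d(b,o_B)\le y.
\end{equation}
For the same reason, the pendant edges at $v_{j,r}$ have length at most $t_r$. They therefore cost at least $\gamma_rG(t_r)$.

Write the cost of the $r$-th section of arm $j$ as $(t_r-t_{r-1})+Q_r$. All unit costs are at least 1, so $Q_r\ge0$. The unit cost of edge $u$ of the section is at most $2\Delta_r^*+1$ for $u<u_r$, and at least $2\Delta_r^*+1$ for $u\ge u_r$. Stretching exactly the edges $u<u_r$ to their bounds costs $\Delta_r^*+(\Delta_r^*)^2+\delta_r\xi_{j,r}(u_r)$. Hence
\begin{equation}\label{tangent}
Q_r\ge(\Delta_r^*)^2+\delta_r\xi_{j,r}(u_r)+2\Delta_r^*(t_r-t_{r-1}-\Delta_r^*).
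\end{equation}

Let $E'=\sum_r\big(Q_r+\gamma_rG(t_r)\big)\ge0$. By \eqref{reach}, the total cost is at least
\begin{multline}\label{total}
(t-i'\Gamma)+(t-\ell_{ik})+(\Lambda+2)(R-t)+E'\\
=C_0+(i-i')\Gamma+\Lambda(y-t)+E'-E_{ik}.
\end{multline}
We distinguish three cases.
\begin{enumerate}
\item If $i'<i$, then \eqref{total} is at least $C_0+\Gamma-E_{ik}\ge C_0+1$.
\item If $i'>i$, then $t\le x_{i'}+W-1+H\le y-1$. So \eqref{total} is at least $C_0-(I-1)\Gamma+\Lambda-E_{ik}\ge C_0+1$.
\item If $i'=i$, put $e_r=t_r-t_r^*$. By \eqref{tangent} and the inequality $G(t_r)\ge G(t_r^*)-ie_r$,
\begin{align*}
E'-E_{ik}&\ge\Xi+\sum_{r=1}^m\big(2\Delta_r^*(e_r-e_{r-1})-\gamma_rie_r\big)\\
&=\Xi-2\Delta_1^*e_0+2\Delta_m^*e_m.
\end{align*}
The sum telescopes because $2\Delta_r^*-2\Delta_{r+1}^*=\gamma_ri$ for $r<m$. We have $e_0\le0$, and $e_m\ge t-y$ by \eqref{reach}. Since $2\Delta_m^*\le\Lambda$, the value \eqref{total} is at least $C_0+\Xi$.
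\end{enumerate}

It remains to show that the cost $C_0+\Xi$ is attained for every $(j,i,k)$. Stretch the following edges to their bounds: those of $a_{ji}$ and $b_{ik}$, the last edge of arm $j$, and the edges $u<u_r$ of each of its sections. Shorten to $t_r^*$ the pendant edges at $v_{j,r}$ that are longer than this, and give $oz$ the length $R+y$. The cost is \eqref{total} with $i'=i$, $t=y$ and $E'=E_{ik}+\Xi$.

Both $a_{ji}$ and $b_{ik}$ are now at distance $R+y$ from $o$, and no vertex is farther. Indeed, the other leaves at $v_{j,0}$ have edges of length at most $I\Gamma\le x_i$. The other arms, with their leaves, lie within distance $L\le y$ of $o_A$. The other leaves at $o_B$ lie within distance $L$ of $o_B$. So $P(a_{ji},b_{ik})$ is a longest path.
\end{proof}

Suppose now that such instances can be solved in $O(n^{3/2-\varepsilon})$ time, where $0<\varepsilon\le1/2$. Then a final formula with $\nu'$ variables is decided in time $2^{(1-2\varepsilon/3)\nu'+o(\nu)}$. By Phase 1, all final formulas together take time
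\[
\sum_{0\le s\le\nu/\kappa}2^{s\kappa/2}\,2^{(1-2\varepsilon/3)(\nu-s\kappa)+o(\nu)}\le2^{(1-2\varepsilon/3)\nu+o(\nu)}.
\]

\begin{theo}
Let $0<\varepsilon\le1/2$. Suppose that the inverse $p$-maxian problem on trees under $l_1$-norm, with $p$ part of the input and with polynomially bounded integer data, can be solved in $O(n^{3/2-\varepsilon})$ time. Then, for every constant $c$, the satisfiability of CNF formulas with $\nu$ variables and at most $\nu^c$ clauses of arbitrary width can be decided in $2^{(1-2\varepsilon/3)\nu+o(\nu)}$ time.
\end{theo}

By Proposition \ref{gap}, a relative error of $1/(2C_0)=n^{-O(1)}$ is enough to decide the formula. So an exponential speedup for satisfiability would also follow if the factor $\varepsilon^{-1}$ in Theorem \ref{scheme} could be replaced by a power of $\log(1/\varepsilon)$.

\section{Conclusion}

Under $l_1$-norm, the inverse $p$-maxian problem on a tree takes $O(n\log n)$ time when the two ends of the path are given. It takes near-linear time when they may be chosen nearly optimally, and $O(pn\log n)$ time when they must be chosen optimally. For large $p$, an exponent below $2$ requires a subquadratic algorithm for $(\min,+)$-convolution, and an exponent below $3/2$ requires an exponential speedup for general CNF satisfiability.

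These lower bounds are conditional, and we have not determined the exact exponent. In particular, we do not know whether the methods of \cite{AV} lead to a truly subquadratic exact algorithm. It is also open whether the factor $p$ can be removed when all unit costs are equal.

\begin{thebibliography}{99}
\bibitem{AAB1} B. Alizadeh, E. Afrashteh, F. Baroughi, Combinatorial algorithms for some variants of inverse obnoxious median location problem on tree networks, J. Optim. Theory Appl. 178 (2018), 914--934.
\bibitem{AAB2} B. Alizadeh, E. Afrashteh, F. Baroughi, Inverse obnoxious $p$-median location problems on trees with edge length modifications under different norms, Theoret. Comput. Sci. 772 (2019), 73--87.
\bibitem{AB} B. Alizadeh, R. E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, Networks 58 (2011), 190--200.
\bibitem{AV} J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).
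\bibitem{BFS} G. E. Blelloch, D. Ferizovic, Y. Sun, Just join for parallel ordered sets, Proc. SPAA 2016, 253--264.
\bibitem{BT} H. Booth, R. E. Tarjan, Finding the minimum-cost maximum flow in a series-parallel network, J. Algorithms 15 (1993), 416--446.
\bibitem{BFT} R. E. Burkard, J. Fathali, H. Taghizadeh Kakhki, The $p$-maxian problem on a tree, Oper. Res. Lett. 35 (2007), 331--335.
\bibitem{BPZ} R. E. Burkard, C. Pleschiutschnig, J. Zhang, Inverse median problems, Discrete Optim. 1 (2004), 23--39.
\bibitem{Cai} M. C. Cai, X. G. Yang, J. Z. Zhang, The complexity analysis of the inverse center location problem, J. Global Optim. 15 (1999), 213--218.
\bibitem{ETH1} Claude (Anthropic), A $2^{o(n)}$ time algorithm for 3-SAT, preprint, October 2026.
\bibitem{CMWW} M. Cygan, M. Mucha, K. W\c{e}grzycki, M. W{\l}odarczyk, On problems equivalent to $(\min,+)$-convolution, ACM Trans. Algorithms 15 (2019), article 14.
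\bibitem{Gassner} E. Gassner, The inverse 1-maxian problem with edge length modification, J. Comb. Optim. 16 (2008), 50--67.
\bibitem{MAA} S. Mohammadi, B. Alizadeh, E. Afrashteh, Optimal algorithms for integer inverse obnoxious $p$-median location problems on tree networks, Comput. Appl. Math. 42 (2023), article 312.
\bibitem{Nguyen} K. T. Nguyen, The inverse $p$-maxian problem on trees with variable edge lengths, arXiv:1504.02830 (2015). Journal version with P. T. Vui: Taiwanese J. Math. 20 (2016), 1437--1449.
\bibitem{ETH2} OpenAI, The Exponential Time Hypothesis is false, preprint, October 2026.
\bibitem{Schuler} R. Schuler, An algorithm for the satisfiability problem of formulas in conjunctive normal form, J. Algorithms 54 (2005), 40--44.
\bibitem{SM} L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, Proc. STOC 1973, 1--9.
\bibitem{Topkis} D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978), 305--321.
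\end{thebibliography}

\end{document}
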